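\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Qsq}{\ensuremath{\mathsf{QSQ}}}
\newcommand{\Sq}{\ensuremath{\mathsf{SQ}}}
\newcommand{\WSQDIM}{\mathsf{WeakSQDIM}}
\newcommand{\BP}{\mathsf{BP}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The round complexity of quantum statistical query learning}
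\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quantum statistical query ($\Qsq$) model of Arunachalam, Grilo and Yuen, a learner sees only approximate expectation values of observables on a quantum example. We study how many \emph{rounds} of such queries are needed. Classically, one round is enough for weak learning under a fixed distribution. We show that in the quantum model every additional round can matter.

Our main result is a tight tradeoff for learning width-$w$ read-once branching programs on $n$ bits, with a known variable order, under the uniform distribution. Let the cost of a learner be the larger of its number of queries and its inverse tolerance. For every fixed $r$ and all $2r\le w\le 2^n$, the optimal cost with $r$ rounds is
$2^{\Theta(n^{1/r}(\log w)^{1-1/r})}$.
For $\log n\le w\le(\log n)^{O(1)}$, the number of rounds necessary and sufficient for polynomial cost is $(1+o(1))\log n/\log\log n$.

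We also show that for classes closed under complement, the weak statistical query dimension itself, and not just its logarithm, lower bounds one-round $\Qsq$ learning. Efficient learning of $O(\log n)$-juntas and polynomial-size DNFs under the uniform distribution takes exactly two rounds.

Finally, we prove two exponential hierarchies that hold even for weak learning under the uniform distribution. One separates $r+1$ rounds from $r$ rounds, for all $r\le 2^{n/20}$. The other separates joint queries on $t+1$ copies of the example from joint queries on $t$ copies, for all $t\le\log n$.
\end{abstract}

\section{Introduction}

Quantum examples, introduced by Bshouty and Jackson~\cite{BJ}, present a learner with labelled data in superposition. For a concept $c:\bits^n\to\bits$ and a distribution $D$, the example is
\[
\ket{\psi_c}=\sum_{x}\sqrt{D(x)}\,\ket{x,c(x)}.
\]
Arunachalam, Grilo and Yuen~\cite{AGY} asked how much of the power of these states survives when only their measurement statistics are available. In their quantum statistical query ($\Qsq$) model, which extends the $\Sq$ model of Kearns~\cite{Kearns}, a classical learner names an observable $M$ and is told $\bra{\psi_c}M\ket{\psi_c}$ up to a tolerance $\tau$. They gave efficient learners for parities, $O(\log n)$-juntas and polynomial-size DNFs under the uniform distribution, all of which are hard in the $\Sq$ model. They also proved a query lower bound that is logarithmic in the weak statistical query dimension, and showed that parities attain it.

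These three algorithms differ in their use of interaction. The parity learner fixes all its queries in advance. The junta learner has two phases. The DNF learner runs the Goldreich--Levin search, which has $n$ sequential stages. One motivation in~\cite{AGY} is a classical learner that sends jobs to a remote quantum computer, and there every stage is another round trip. In this paper we ask how far this interaction can be reduced.

\paragraph{Rounds and copies.} An $r$-round learner submits its queries in $r$ batches. Its \emph{cost} is the larger of its number of queries $Q$ and its inverse tolerance $1/\tau$. We also allow each observable to act jointly on $t$ copies of the example, an extension whose power was left open in~\cite{AGY}.

For classical weak learning under a fixed distribution, neither resource helps much. The weak learner of Blum et al.~\cite{BFJKMR} is non-adaptive and optimal up to a polynomial, so one round suffices (see also~\cite{KLNRS}). Blum, Kalai and Wasserman~\cite{BKW} showed that queries on $O(\log n)$ examples can be replaced by queries on one example. Both statements turn out to fail for quantum examples.

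\paragraph{Our contributions.} The distribution is uniform unless we say otherwise. All bounds are unconditional, and they concern cost rather than running time.

\begin{enumerate}
\item We determine the tradeoff between rounds and cost for width-$w$ read-once branching programs with a known variable order. For every fixed $r$ and all $2r\le w\le2^n$, the optimal cost of an $r$-round learner with constant error is
\[
2^{\Theta\left(n^{1/r}(\log w)^{1-1/r}\right)}.
\]
The lower bound holds for every error below $1/2$, and for queries on up to $w^{4^{-r}/16}$ copies (Theorem~\ref{thm:main}). For $\log n\le w\le(\log n)^{O(1)}$, polynomial cost with single-copy queries takes $(1+o(1))\log n/\log\log n$ rounds (Corollary~\ref{cor:rounds}).

\item We settle the round complexity of the results of~\cite{AGY} on juntas and DNFs. Under any distribution $D$, a one-round single-copy learner for a class $\Cc$ closed under complement needs $Q\ge\tau^2\,\WSQDIM(\Cc,D)/6$ queries (Theorem~\ref{thm:one}). Hence $O(\log n)$-juntas and polynomial-size DNFs cost $n^{\Omega(\log n)}$ in one round, as they do classically. Two rounds give polynomial cost (Lemma~\ref{lem:dnf}).

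\item For all $r,t\le2^{n/20}$, we construct a class that is exactly learnable in $r+1$ rounds of single-copy queries at cost $O(rt^2n)$, while weak learning in $r$ rounds of $t$-copy queries costs $2^{\Omega(n)}$ (Theorem~\ref{thm:rounds}).

\item For all $t\le\log n$, we construct a class that is exactly learnable in one round of $(t+1)$-copy queries at polynomial cost, while weak learning with $t$-copy queries costs $2^{\Omega(n)}$ in any number of rounds (Theorem~\ref{thm:copies}). Thus neither resource can replace the other.
\end{enumerate}

\paragraph{Techniques.} Our hard classes are linear: they consist of the functions $x\mapsto s\cdot\phi(x)$ over $\F_2$, for a known map $\phi$ and a secret $s$. We characterize what $r$ rounds reveal about $s$ for every such class (Theorem~\ref{thm:linear}). Roughly, a query can read the bit $s\cdot\sigma$ exactly when the distribution of $\phi(x)$ overlaps its own translate by $\sigma$. Once some bits are known, the corresponding directions can be factored out, and this may create new overlaps for the next round. Proving a round lower bound then amounts to designing $\phi$ so that this process is slow. For branching programs we use a tree whose levels become readable one at a time, starting from the leaves.

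\paragraph{Earlier work.} Arunachalam, Havl\'i\v{c}ek and Schatzki~\cite{AHS} proved exponential $\Qsq$ lower bounds, for instance for quadratic functions, by bounding the variance of a query. Nietner~\cite{Nietner} developed a related framework and defined the multi-copy oracle. Those lower bounds apply to fully adaptive learners, so they say nothing about classes that adaptivity makes easy. We use a conditional form of the variance method.

Classically, Kasiviswanathan et al.~\cite{KLNRS} separated adaptive from non-adaptive $\Sq$ learning for \emph{strong} learning, using masked parities. Theorem~\ref{thm:rounds} combines their masking idea with pointer chasing~\cite{NW}. Feldman and Ghazi~\cite{FG} separated $(t+1)$-wise from $t$-wise classical queries when the distribution is unknown. Hierarchies in the number of jointly measured copies are known for testing and estimation problems on mixed states~\cite{CCHL,NTGK,YLD}. Ours concerns Boolean functions under the uniform distribution.

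Our algorithm for branching programs adapts known methods for the tomography of matrix product states~\cite{Cramer,LP,LCH}. The new part of the tradeoff is the matching lower bound, which holds for arbitrary observables.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} defines the model and analyzes linear classes. Section~\ref{sec:upper} contains the algorithms for DNFs and branching programs, and Section~\ref{sec:lower} shows that they are optimal in their use of rounds. Section~\ref{sec:hier} proves the two hierarchies.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base $2$, and $|z|$ is the Hamming weight of $z$. The \emph{error} of a hypothesis $h$ is $\Pr_{x\sim D}[h(x)\neq c(x)]$. For $s\in\F_2^K$ and a subspace $U\subseteq\F_2^K$, we write $s|_U$ for the list of values $(s\cdot u)_{u\in U}$.

\paragraph{Quantum examples.} Let $\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$. For a real function $f$ on $\bits^n$, let $\ket f=\sum_x\sqrt{D(x)}f(x)\ket x$, and let $\mathbf 1$ be the constant function. If $f=(-1)^c$, then
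\begin{equation}\label{eq:example}
\ket{\psi_c}=\frac1{\sqrt2}\big(\ket{\mathbf 1}\ket{+}+\ket f\ket{-}\big).
\end{equation}

\paragraph{Fourier analysis.} For $S\in\F_2^n$, let $\chi_S(x)=(-1)^{S\cdot x}$ and $\widehat f(S)=\Exp_x[f(x)\chi_S(x)]$. Under the uniform distribution the states $\ket{\chi_S}$ are orthonormal and $\ket f=\sum_S\widehat f(S)\ket{\chi_S}$.

\paragraph{Branching programs.} A width-$w$ read-once branching program reads $x_1,\dots,x_n$ in this order and has at most $w$ states at each step. It has a start state, an arbitrary transition rule for each step, and an output bit for each final state. We write $\BP_{n,w}$ for the class of functions computed by such programs. Already $\BP_{n,2}$ contains all parities, so it has classical $\Sq$ cost $2^{\Omega(n)}$ in any number of rounds~\cite{Kearns}.

\section{Quantum statistical queries in rounds}\label{sec:model}

\begin{definition}
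A \emph{$t$-copy query} is a Hermitian operator $M$ on $t(n+1)$ qubits with $\|M\|\le1$. An answer is \emph{valid} for tolerance $\tau$ if it is within $\tau$ of $\bra{\psi_c}^{\otimes t}M\ket{\psi_c}^{\otimes t}$. An \emph{$(r,t)$-learner} is a classical randomized algorithm that submits $r$ lists of $t$-copy queries and then outputs a hypothesis. Each list may depend on the learner's coins and on the answers to earlier lists. If it makes at most $Q$ queries in total, its \emph{cost} is $\max\{Q,1/\tau\}$.
\end{definition}

A learner \emph{$\eps$-learns} $\Cc$ if, for every $c\in\Cc$ and every valid way of answering, its hypothesis has error at most $\eps$ with probability at least $2/3$. It \emph{beats guessing} if the same holds with error strictly below $1/2$. The model of~\cite{AGY} has $t=1$ and unrestricted $r$.

\subsection{Linear concept classes}

For the rest of this section $D$ is uniform. A map $\phi:\bits^n\to\F_2^K$ defines the \emph{linear class} of concepts $c_s(x)=s\cdot\phi(x)$, for $s\in\F_2^K$. Fix $t$. A \emph{configuration} is a tuple $\omega=((x_1,a_1),\dots,(x_t,a_t))$ with $x_i\in\bits^n$ and $a_i\in\bits$. We call copy $i$ \emph{active} if $a_i=1$, and we put
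\[
z(\omega)=\sum_{i=1}^ta_i\phi(x_i)\in\F_2^K.
\]
Let $\ket\omega$ be the product state whose $i$th factor is $\ket{x_i}\ket{+}$ if $a_i=0$ and $\ket{x_i}\ket{-}$ if $a_i=1$. These states are orthonormal, and Eq.~\eqref{eq:example} gives
\begin{equation}\label{eq:copies}
\ket{\Psi_s}:=\ket{\psi_{c_s}}^{\otimes t}=2^{-t(n+1)/2}\sum_\omega(-1)^{s\cdot z(\omega)}\ket\omega.
\end{equation}
Let $p$ be the distribution of $z(\omega)$ for a uniformly random configuration.

\begin{definition}
The \emph{overlap} of $\sigma\in\F_2^K$ modulo a subspace $U$ is
\[
\ov_U(\sigma)=\sum_{A\in\F_2^K/U}\sqrt{p(A)\,p(A+\sigma)}.
\]
A chain of subspaces $\{0\}=U_0\subseteq U_1\subseteq\dots\subseteq U_r$ is \emph{$\beta$-reachable} if each $U_j$ is spanned by $U_{j-1}$ and vectors $\sigma$ with $\ov_{U_{j-1}}(\sigma)>\beta$. It is \emph{$\beta$-closed} if $\ov_{U_{j-1}}(\sigma)\le\beta$ for all $j\in[r]$ and all $\sigma\notin U_j$.
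\end{definition}

For every $\beta>0$ there is a chain with both properties: at each step, add all vectors whose overlap exceeds $\beta$. The next theorem shows that this chain describes what can be learned in $r$ rounds.

\begin{theorem}\label{thm:linear}
Fix $\phi$, $t$ and a chain $U_0\subseteq\dots\subseteq U_r$.
\begin{enumerate}
\item If the chain is $\beta$-reachable, then $s|_{U_r}$ can be found in $r$ rounds with $\dim U_r$ many $t$-copy queries of tolerance $\beta$.
\item Suppose the chain is $\beta$-closed and $s$ is uniformly random. For every $(r,t)$-learner with $Q$ queries of tolerance $\tau$, there is a valid way of answering with the following property. Except with probability $Q\beta/\tau^2$, the learner outputs a hypothesis $h^\circ$ that is a function of its coins and $s|_{U_r}$ only.
\end{enumerate}
\end{theorem}

\begin{proof}
We first describe the state when $s|_U$ is fixed, for a subspace $U$. Choose any $s^\circ$ with the same restriction to $U$, so that $s=s^\circ+s'$ with $s'\in U^\perp$. The value $s'\cdot z$ is constant on each coset $A$ of $U$, and we denote it by $s'\cdot A$. If $p(A)>0$, let $\ket{v_A}$ be the normalized projection of $\ket{\Psi_{s^\circ}}$ onto the span of $\{\ket\omega:z(\omega)\in A\}$. If $p(A)=0$, let $\ket{v_A}=0$. The nonzero vectors $\ket{v_A}$ are orthonormal and do not depend on $s'$. By Eq.~\eqref{eq:copies},
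\begin{equation}\label{eq:cosets}
\ket{\Psi_s}=\sum_A(-1)^{s'\cdot A}\sqrt{p(A)}\,\ket{v_A}.
\end{equation}

For the first statement, a learner that knows $s|_U$ can ask the query
\[
M=(-1)^{s^\circ\cdot\sigma}\sum_A\ketbra{v_{A+\sigma}}{v_A}.
\]
This operator is Hermitian and has norm at most $1$. By Eq.~\eqref{eq:cosets}, its expectation is $(-1)^{s\cdot\sigma}\ov_U(\sigma)$. If $\ov_U(\sigma)>\beta$, the sign of any valid answer reveals $s\cdot\sigma$. In round $j$ the learner takes $U=U_{j-1}$ and asks this query for vectors $\sigma$ of overlap above $\beta$ that form a basis of $U_j/U_{j-1}$.

For the second statement, write $Z_M(s)=\bra{\Psi_s}M\ket{\Psi_s}$, and let $Z_M^{(j)}$ be its conditional expectation given $s|_{U_j}$. We claim that for every query $M$ and every value of $s|_{U_{j-1}}$,
\begin{equation}\label{eq:variance}
\Exp\Big[\big(Z_M-Z_M^{(j)}\big)^2\;\Big|\;s|_{U_{j-1}}\Big]\le\beta.
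\end{equation}
Take $U=U_{j-1}$. Then $s'$ is uniform in $U^\perp$, whose characters are indexed by $\sigma\in\F_2^K/U$. Let $M_{A',A}=\bra{v_{A'}}M\ket{v_A}$. By Eq.~\eqref{eq:cosets}, the Fourier coefficients of $Z_M$ as a function of $s'$ are
\[
\widehat Z(\sigma)=\sum_A\sqrt{p(A)p(A+\sigma)}\;M_{A+\sigma,A}.
\]
The Cauchy--Schwarz inequality gives
\[
|\widehat Z(\sigma)|^2\le\ov_U(\sigma)\sum_A\sqrt{p(A)p(A+\sigma)}\;|M_{A+\sigma,A}|^2.
\]
Conditioning on $s|_{U_j}$ retains exactly the characters in $U_j/U$, and every other character has overlap at most $\beta$. By Parseval's identity, the left side of Eq.~\eqref{eq:variance} is therefore at most
\[
\beta\sum_{A,A'}\sqrt{p(A)p(A')}\,|M_{A',A}|^2\le\beta\sum_{A,A'}\frac{p(A)+p(A')}2\,|M_{A',A}|^2\le\beta.
\]
The last step holds because every row and column of $(M_{A',A})$ has Euclidean norm at most $1$.

Now consider the \emph{ideal run}, in which each query $M$ of round $j$ is answered by $Z_M^{(j)}$. By induction, the queries of round $j$ depend only on the coins and $s|_{U_{j-1}}$, and the output $h^\circ$ depends only on the coins and $s|_{U_r}$. Given the coins and $s|_{U_{j-1}}$, each answer in round $j$ is invalid with probability at most $\beta/\tau^2$, by Eq.~\eqref{eq:variance} and Markov's inequality. So the expected number of invalid answers is at most $Q\beta/\tau^2$. The actual oracle gives the ideal answer when it is valid, and the exact value otherwise. The two runs coincide unless the ideal run contains an invalid answer.
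\end{proof}

\begin{corollary}\label{cor:linear}
Suppose the chain is $\beta$-closed, and consider an $(r,t)$-learner for the linear class with $Q$ queries of tolerance $\tau$.
\begin{enumerate}
\item[(a)] Suppose some coordinate of $\phi$ is the constant $1$, and all vectors in $U_r$ vanish at that coordinate. If the learner beats guessing, then $Q\ge\tau^2/(6\beta)$.
\item[(b)] Suppose $\Pr_x[\phi(x)\in A]\le\gamma^2$ for every coset $A$ of $U_r$. If the learner $(1/2-\gamma)$-learns the class, then $Q\ge\tau^2/(3\beta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), flipping that coordinate of $s$ complements $c_s$ and leaves $h^\circ$ unchanged. So $h^\circ$ has error below $1/2$ with probability at most $1/2$, and $2/3\le1/2+Q\beta/\tau^2$.

In case (b), fix the coins and $s|_{U_r}$, and write $s=s^\circ+s'$ as before. The correlation $\Exp_x[(-1)^{h^\circ(x)+c_s(x)}]$ has the form $\sum_A(-1)^{s'\cdot A}\lambda_A$, where $|\lambda_A|\le\Pr_x[\phi(x)\in A]$. Its second moment is $\sum_A\lambda_A^2\le\gamma^2$. So it reaches $2\gamma$ with probability at most $1/4$, and $2/3\le1/4+Q\beta/\tau^2$.
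\end{proof}

We will estimate overlaps with the following lemma.

\begin{lemma}\label{lem:overlap}
Let $E$ be a set containing an $\eta$ fraction of all configurations.
\begin{enumerate}
\item[(a)] If $z(\omega)+z(\omega')\in\sigma+U$ implies that $\omega\in E$ or $\omega'\in E$, then $\ov_U(\sigma)\le2\sqrt\eta$.
\item[(b)] If some permutation of $E$ always adds $\sigma$ to $z(\omega)$ modulo $U$, then $\ov_U(\sigma)\ge\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), call a coset $A$ \emph{covered} if every $\omega$ with $z(\omega)\in A$ lies in $E$. The covered cosets have total probability at most $\eta$, and for each $A$ at least one of $A$ and $A+\sigma$ is covered. By Cauchy--Schwarz,
$\ov_U(\sigma)\le2\sum_{A\text{ covered}}\sqrt{p(A)p(A+\sigma)}\le2\sqrt\eta$.

For (b), let $\nu(A)=\Pr[\omega\in E,\ z(\omega)\in A]$. Then $\nu(A)=\nu(A+\sigma)$ is at most both $p(A)$ and $p(A+\sigma)$, and $\sum_A\nu(A)=\eta$.
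\end{proof}

\section{Learning concept classes in few rounds}\label{sec:upper}

\subsection{Learning DNFs and juntas in two rounds}

We replace the sequential Goldreich--Levin search in~\cite{AGY} by the standard technique of hashing the Fourier spectrum into random cosets (see, e.g.,~\cite{GOSSW}). The last step of the proof is Feldman's argument that a DNF is approximately determined by its large Fourier coefficients~\cite{Feldman}. The lemma also covers $O(\log n)$-juntas, since they have polynomial-size DNFs.

\begin{lemma}\label{lem:dnf}
Under the uniform distribution, DNFs with at most $T$ terms can be $\eps$-learned by a $(2,1)$-learner of cost $\poly(n,T,1/\eps)$.
\end{lemma}

\begin{proof}
Let $f=(-1)^c$, $\theta=\eps/(2T+1)$ and $\ell=\lceil\log(6/\theta^4)\rceil$. Call $S$ \emph{heavy} if $|\widehat f(S)|\ge\theta$. Choose a uniformly random matrix $G\in\F_2^{\ell\times n}$, and call $GS$ the bucket of $S$. For a fixed $S$, the sum of $\widehat f(S')^2$ over the other elements $S'$ of its bucket has expectation at most $2^{-\ell}$. There are at most $\theta^{-2}$ heavy elements. So with probability at least $1-2^{1-\ell}\theta^{-4}\ge2/3$, this sum is at most $\theta^2/2$ for every heavy $S$. Assume that this happens.

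In the first round, for each $y\in\F_2^\ell$ and $i\in[n]$, query
\[
\sum_{S:\,GS=y}(-1)^{S_i}\ketbra{\chi_S}{\chi_S}\otimes\ketbra{-}{-}
\]
with tolerance $\theta^2/5$. By Eq.~\eqref{eq:example}, the expectation is $\frac12\sum_{S:GS=y}(-1)^{S_i}\widehat f(S)^2$. If bucket $y$ contains a heavy $S$, this number has sign $(-1)^{S_i}$ and magnitude at least $\theta^2/4$. The signs of the answers thus give one candidate per bucket, and every heavy $S$ is a candidate.

In the second round, estimate $\widehat f(S)$ for each candidate with a diagonal observable. Use the estimate $0$ for every other $S$. All estimates are then within $\theta$ of the truth. Output any DNF $h$ with at most $T$ terms such that the Fourier coefficients of $g=(-1)^h$ are within $\theta$ of the estimates. One exists, namely $c$.

To bound the error, let $P(x)$ be $1$ minus twice the number of terms of $c$ that $x$ satisfies. Then $fP\ge1$ everywhere and $\sum_S|\widehat P(S)|\le2T+1$. Hence
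$2\Pr[h\ne c]\le\Exp[(f-g)P]\le(2T+1)\cdot2\theta=2\eps$.
\end{proof}

\subsection{Learning branching programs}

The quantum example of a branching program has reduced states of low rank on all intervals of qubits. As in the tomography of matrix product states~\cite{Cramer} and its tree-shaped variants~\cite{LP,LCH}, we find the supports of these reduced states on longer and longer intervals.

\begin{lemma}\label{lem:bpupper}
Let $w\ge2$, and let $B$ be a positive integer with $B^r\lfloor\log w\rfloor\ge n+1$. Under the uniform distribution, $\BP_{n,w}$ can be $\eps$-learned by a deterministic $(r,1)$-learner of cost at most $16r(n+1)w^{4B}/\eps$.
\end{lemma}

\begin{proof}
Treat the label as qubit $n+1$, and let $\rho_I$ be the reduced state of $\ket{\psi_c}$ on an interval $I$. If $n+1\notin I$, then $\rho_I$ is supported on the span of at most $w^2$ vectors. Indeed, for each pair of program states at the two ends of $I$, take the sum of the strings $\ket{x_I}$ that lead from the first to the second. If $n+1\in I$, one vector for each state at the left end suffices. In both cases $\rank\rho_I\le w^2$.

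Split the qubits into consecutive blocks of $\lfloor\log w\rfloor$ qubits, the last one possibly shorter. These form level $0$. Form each block of level $j$ from at most $B$ consecutive blocks of level $j-1$, so that level $r$ has a single block. There are at most $r(n+1)$ blocks above level $0$. For each block $I$ we compute a projector $\Pi_I$ of rank at most $w^2$, and we write $\delta_I=1-\Tr(\Pi_I\rho_I)$. At level $0$ we take the identity, so $\delta_I=0$.

Round $j$ handles all blocks $I$ of level $j$. Let $P_I=\bigotimes_J\Pi_J$, where $J$ ranges over the children of $I$. Its rank $R$ is at most $w^{2B}$. Fix an orthonormal basis of its range. With $R^2$ queries, estimate the real and imaginary parts of the entries of $X_I=P_I\rho_IP_I$ in this basis. Let $\eta=\eps/(8r(n+1))$ and use tolerance $\eta/(2w^{4B})$. This gives a Hermitian estimate $\widetilde X_I$ within $\eta$ of $X_I$ in trace norm.

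Let $k=\min\{w^2,R\}$ if $j<r$, and let $k=1$ if $j=r$. Then $\rank X_I\le k$, because the state of the top block is pure. Let $\Pi_I\le P_I$ project onto the top $k$ eigenvectors of $\widetilde X_I$. Comparing it with a rank-$k$ projector whose range contains the support of $X_I$, we get
\[
\Tr(\Pi_I\rho_I)=\Tr(\Pi_IX_I)\ge\Tr X_I-2\eta\ge1-\sum_J\delta_J-2\eta.
\]
The last step is the union bound for the commuting projectors $\Pi_J$. By induction, the top projector $\ketbra\xi\xi$ satisfies $|\langle\xi|\psi_c\rangle|^2\ge1-2\eta r(n+1)=1-\eps/4$. For a suitable global phase, $\|\xi-\psi_c\|^2\le\eps/2$.

Let $h(x)$ be a bit $y$ that maximizes $|\xi(x,y)|$. Suppose $h(x)\ne c(x)$, and put $\lambda=|\xi(x,c(x))|$. Then $x$ contributes at least $(2^{-n/2}-\lambda)^2+\lambda^2\ge2^{-n}/2$ to $\|\xi-\psi_c\|^2$. So $h$ has error at most $\eps$.
\end{proof}

\section{Lower bounds on the number of rounds}\label{sec:lower}

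\subsection{One round and the statistical query dimension}

Following Blum et al.~\cite{BFJKMR}, let $\WSQDIM(\Cc,D)$ be the largest $d$ for which $\Cc$ contains $d$ concepts whose $\pm1$ versions have pairwise correlations at most $1/d$ in absolute value under $D$. They showed that $d$ non-adaptive classical queries of tolerance $\Omega(1/d)$ achieve error $1/2-\Omega(1/d)$. The $\Qsq$ lower bound of~\cite{AGY} is only logarithmic in $d$, and their one-round parity learner meets it. We show that this is possible only because the complements of parities are missing from the class.

\begin{theorem}\label{thm:one}
Let $\Cc$ be closed under complement, let $D$ be any distribution, and let $d=\WSQDIM(\Cc,D)$. A $(1,1)$-learner of tolerance $\tau$ that beats guessing on $\Cc$ under $D$ makes at least $\tau^2d/6$ queries.
\end{theorem}

\begin{proof}
For $f=(-1)^c$, Eq.~\eqref{eq:example} gives
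\[
\bra{\psi_c}M\ket{\psi_c}=\tfrac12\bra{\mathbf 1,+}M\ket{\mathbf 1,+}+\tfrac12\bra{f,-}M\ket{f,-}+L_M(f),
\qquad L_M(f)=\mathrm{Re}\,\bra{\mathbf 1,+}M\ket{f,-}.
\]
Complementing $c$ negates $L_M(f)$ and preserves the other two terms. Let the oracle omit $L_M(f)$ whenever $|L_M(f)|\le\tau$, and answer exactly otherwise. If the term is omitted for every query, the learner outputs the same hypothesis for $c$ and for $1-c$, and fails on one of them. The two success probabilities sum to at least $4/3$. So for each $c$, with probability at least $1/3$ some query has $|L_M(f)|>\tau$.

Let $f_1,\dots,f_d$ witness the dimension. The Gram matrix of the states $\ket{f_i}$ has norm at most $2$, so $\sum_iL_M(f_i)^2\le2$ for every query $M$. Thus a query has $|L_M(f_i)|>\tau$ for at most $2/\tau^2$ indices $i$. The queries do not depend on the target, so summing over $i$ gives $d/3\le2Q/\tau^2$.
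\end{proof}

\begin{corollary}
Under the uniform distribution, every $(1,1)$-learner that beats guessing on $\lfloor\log n\rfloor$-juntas, or on DNFs with at most $n$ terms, has cost $n^{\Omega(\log n)}$.
\end{corollary}

\begin{proof}
Both classes contain the parities on $\lfloor\log n\rfloor$ variables and their complements. Apply Theorem~\ref{thm:one} to this subclass, which has $d\ge\binom n{\lfloor\log n\rfloor}$.
\end{proof}

\subsection{Branching programs}

Theorem~\ref{thm:one} shows that the constant term of an affine function cannot be read until its linear part is known. To force more rounds, we nest this construction, so that the constant terms at one level form the linear part at the level above.

\begin{lemma}\label{lem:bplower}
Let $r,t,b,\kappa$ be positive integers and let $q=2^\kappa$. Suppose that
\[
n\ge\kappa(b+1)^r\qquad\text{and}\qquad w\ge q\sum_{i=0}^{r-1}(q-1)^i.
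\]
Then every $(r,t)$-learner of tolerance $\tau$ that beats guessing on $\BP_{n,w}$ under the uniform distribution makes at least $\frac{\tau^2}{12}(q/t^4)^{b/2}$ queries.
\end{lemma}

\begin{proof}
\emph{The class.} Take the complete $b$-ary tree of depth $r$. List its non-root nodes in preorder, and give each node $v$ the next $\kappa$ input bits, read as a label $y_v\in\{0,\dots,q-1\}$. This uses $\kappa(b+\dots+b^r)\le n$ bits, and the remaining bits are ignored. Let $Y_v$ be the sequence of labels on the path from the root to $v$. It ends with $y_v$, and it is empty for the root.

The map $\phi$ has a coordinate $(v,\pi)$ for each node $v$ and each $\pi\in\{1,\dots,q-1\}^{\mathrm{depth}(v)}$. This coordinate is $1$ exactly when $Y_v=\pi$. In particular, the coordinate of the root is the constant $1$. For $q=2$, the coordinates are just the products of the variables along paths from the root.

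\emph{The width.} We check that every $c_s$ lies in $\BP_{n,w}$. Before reading $y_v$, the program stores the partial sum of $s\cdot\phi$, which initially is the root coordinate of $s$. It also stores the longest prefix $\pi$ of $Y_{\mathrm{parent}(v)}$ that has no zero entry. While reading $y_v$ it stores at most $\kappa-1$ further bits. If $\pi$ is all of $Y_{\mathrm{parent}(v)}$ and $y_v\ne0$, it appends $y_v$ to $\pi$ and then adds $s_{v,\pi}$ to the sum. The parent of the next node in preorder lies on the path from the root to $v$, so the next prefix is obtained by truncating $\pi$ in the same transition. Stored prefixes have length at most $r-1$. The width is therefore at most $2\cdot(q/2)\cdot\sum_{i<r}(q-1)^i\le w$.

\emph{The chain.} Let $U_j$ be spanned by the coordinates of depth greater than $r-j$. All vectors in $U_r$ vanish at the root. By Corollary~\ref{cor:linear}(a), it suffices to show that this chain is $\beta$-closed for $\beta=2(t^4/q)^{b/2}$.

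Fix $j\in[r]$ and $\sigma\notin U_j$. Choose a coordinate $(v,\pi)$ of depth at most $r-j$ with $\sigma_{v,\pi}=1$. For a child $u$ of $v$ and a vector $z$, write $z[u]=(z_{u,\pi y})_{y=1}^{q-1}$. Adding an element of $U_{j-1}$ to $z$ changes neither $z_{v,\pi}$ nor $z[u]$.

Let $k(\omega)$ be the number of active copies of $\omega$ in which $Y_v=\pi$. Then $z(\omega)_{v,\pi}=k(\omega)\bmod2$. Each of these copies adds to $z(\omega)[u]$ the unit vector indexed by its label $y_u$, or nothing if $y_u=0$. No other copy contributes, so $|z(\omega)[u]|\le k(\omega)$. Define
\[
E=\big\{\omega:\ \big|z(\omega)[u]+\sigma[u]\big|<k(\omega)\text{ for every child $u$ of $v$}\big\}.
\]
Suppose $z(\omega)+z(\omega')\in\sigma+U_{j-1}$. Then $k(\omega)$ and $k(\omega')$ have different parities, and we may assume $k(\omega)>k(\omega')$. For each child $u$, the vector $z(\omega)[u]+\sigma[u]=z(\omega')[u]$ has weight at most $k(\omega')$. Hence $\omega\in E$.

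It remains to bound the probability of $E$. Condition on which copies are active and on $Y_v$ in every copy. This fixes $k=k(\omega)\le t$, and we may assume $k\ge1$. The labels of the children are still independent and uniform, so the $b$ conditions that define $E$ are independent. We show that each has probability at most $t^4/q$.

If $t=1$, the condition says $z(\omega)[u]=\sigma[u]$, which holds for at most one value of $y_u$. Now let $t\ge2$. If $|\sigma[u]|\ge2t$, the condition cannot hold. Otherwise, it fails whenever the $k$ labels at $u$ are distinct, nonzero and outside the support of $\sigma[u]$. So it has probability at most $(2t^2+\binom t2)/q\le t^4/q$.

Thus $\Pr[E]\le(t^4/q)^b$, and Lemma~\ref{lem:overlap}(a) gives $\ov_{U_{j-1}}(\sigma)\le\beta$.
\end{proof}

We can now prove the tradeoff.

\begin{theorem}\label{thm:main}
Fix $r\ge1$ and $0<\eps<1/2$. Let $n$ be sufficiently large, $2r\le w\le2^n$ and $1\le t\le w^{4^{-r}/16}$. The minimum cost of an $(r,t)$-learner that $\eps$-learns $\BP_{n,w}$ under the uniform distribution is
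\[
2^{\Theta\left(n^{1/r}(\log w)^{1-1/r}\right)},
\]
where the constants depend only on $r$ and $\eps$. The lower bound holds for every $(r,t)$-learner that beats guessing.
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma~\ref{lem:bpupper} with
$B=\lceil((n+1)/\lfloor\log w\rfloor)^{1/r}\rceil=O((n/\log w)^{1/r})$.

For the lower bound, take $\kappa=\max\{1,\lfloor4^{-r}\log w\rfloor\}$ and $b=\lfloor(n/\kappa)^{1/r}\rfloor-1$. For $n\ge4^r$ we have $n/\kappa\ge4^r$, and so $b\ge\frac12(n/\kappa)^{1/r}$. The width required by Lemma~\ref{lem:bplower} is $2r$ if $\kappa=1$, and it is at most $q^r\le w$ otherwise. Since $\kappa\ge\frac12\cdot4^{-r}\log w$, we also have $t^4\le\sqrt q$. The lemma gives $Q/\tau^2\ge2^{\kappa b/4}/12$, where
\[
\kappa b\ge\tfrac12\,n^{1/r}\kappa^{1-1/r}=\Omega\big(n^{1/r}(\log w)^{1-1/r}\big).
\]
Finally, the cost is at least $(Q/\tau^2)^{1/3}$.
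\end{proof}

\begin{corollary}\label{cor:rounds}
Fix $0<\eps<1/2$ and let $\log n\le w\le(\log n)^{O(1)}$. The number of rounds of single-copy queries that is necessary and sufficient to $\eps$-learn $\BP_{n,w}$ under the uniform distribution at polynomial cost is $(1+o(1))\log n/\log\log n$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:bpupper} with $B=\lceil\log n/\log w\rceil$ and $r=\lceil\log(n+1)/\log B\rceil$. The cost is polynomial, and $\log B=(1-o(1))\log\log n$.

Conversely, fix $\delta\in(0,1)$ and let $r=\lfloor(1-\delta)\log n/\log\log n\rfloor$. For large $n$ we have $2r\le w$. Apply Lemma~\ref{lem:bplower} with $\kappa=t=1$ and $b=\lfloor n^{1/r}\rfloor-1\ge(\log n)^{1+\delta}-2$. It gives $Q/\tau^2\ge2^{b/2}/12=n^{\omega(1)}$.
\end{proof}

\section{Hierarchies for rounds and copies}\label{sec:hier}

Every class can be learned under the uniform distribution in one round at cost $O(2^n)$, by querying each value of the concept. The gaps in this section are therefore optimal up to the constant in the exponent whenever the stronger learner has polynomial cost.

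\subsection{One more round}

The secret below is a sequence of keys, each of which masks the next. One further mask, which depends on the last key, is present at every input. It prevents weak learning from the parts of the domain whose keys are already known.

\begin{theorem}\label{thm:rounds}
Let $n$ be sufficiently large and $1\le r,t\le2^{n/20}$. There is a concept class on $n$ bits with the following properties under the uniform distribution.
\begin{enumerate}
\item An $(r+1,1)$-learner identifies the target exactly with $O(rt^2n)$ queries of tolerance $\Omega(1/(rt^2))$.
\item Every $(r,t)$-learner of tolerance $\tau$ that beats guessing makes at least $\tau^22^{n/8}$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=\lfloor n/3\rfloor$ and $L=8t(4t+1)$, so that $rL<2^m$. A \emph{block} is an element of $(\F_2^m)^L$, and we call its $L$ components \emph{chunks}. We need a map $g$ from $[L]\times\F_2^m$ to blocks with this property:
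\begin{equation}\label{eq:code}
\text{the sum of $g$ over any nonempty set of at most $4t$ points has more than $4t$ nonzero chunks.}
\end{equation}
Identify the points with distinct nonzero elements $\xi\in\F_{2^{2m}}$, and let $g(\xi)$ consist of $4t+1$ repetitions of $(\xi,\xi^2,\dots,\xi^{4t})$. Each repetition occupies $8t$ chunks. By the Vandermonde determinant the sum is nonzero in each repetition, which proves~\eqref{eq:code}.

\emph{The class.} The values of $\phi$ consist of $r$ blocks and one extra coordinate. A \emph{token of level $\ell$} is a triple $(\ell,i,x)\in[r+1]\times[L]\times\F_2^m$. Its vector $\Phi(\ell,i,x)$ is the sum of two parts:
\begin{itemize}
\item the string $x$ in chunk $i$ of block $\ell$ if $\ell\le r$, or a $1$ in the extra coordinate if $\ell=r+1$;
\item the block $g(i,x)$ in position $\ell-1$, which is omitted if $\ell=1$.
\end{itemize}
Write an input as $(k,x,y)$ with $x,y\in\F_2^m$. The remaining $n-2m$ bits $k$ select a pair $(\ell,i)\in[r]\times[L]$ as evenly as possible, so each pair has probability at least $1/(2rL)$. The input has the two tokens $(\ell,i,x)$ and $(r+1,1,y)$, and we set
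\[
\phi(k,x,y)=\Phi(\ell,i,x)+\Phi(r+1,1,y).
\]
The extra coordinate of $\phi$ is the constant $1$. For $j\le r$, let $U_j$ be spanned by blocks $1,\dots,j$. Let $U_{r+1}$ be the whole space.

\emph{The upper bound.} Consider single-copy configurations that are active and select $(j,i)$. They have probability at least $1/(4rL)$. Flipping one bit of $x$ permutes them, and modulo $U_{j-1}$ it adds the corresponding unit vector in chunk $i$ of block $j$. By Lemma~\ref{lem:overlap}(b), all unit vectors of block $j$ have overlap at least $1/(4rL)$ modulo $U_{j-1}$. Modulo $U_r$, the vector $z(\omega)$ is a uniform bit, so the extra unit vector has overlap $1$. Thus $U_0\subseteq\dots\subseteq U_{r+1}$ is $1/(5rL)$-reachable, and Theorem~\ref{thm:linear} finds $s$ with $rLm+1$ queries.

\emph{The lower bound.} Now consider $t$-copy configurations. Fix $j\in[r]$ and $\sigma\notin U_j$, and suppose $z(\omega)+z(\omega')\in\sigma+U_{j-1}$. (If there is no such pair, the overlap is $0$.) Let $O_\ell$ be the set of tokens of level $\ell$ that occur an odd number of times among the active copies of $\omega$ and $\omega'$ together. Then $|O_\ell|\le2t$.

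For $j\le\ell\le r$, block $\ell$ of $\sigma$ equals the sum of $g$ over $O_{\ell+1}$, plus a block with at most $2t$ nonzero chunks. By~\eqref{eq:code}, at most one set of size at most $2t$ satisfies this relation. So $O_{j+1},\dots,O_{r+1}$ depend only on $\sigma$, and not on the pair $(\omega,\omega')$. They are not all empty, since otherwise $\sigma\in U_j$. Fix a token in one of them, and let $E$ be the set of configurations in which it occurs. Every pair as above has a member in $E$, and $\Pr[E]\le t2^{-m}$.

By Lemma~\ref{lem:overlap}(a), the chain $U_0\subseteq\dots\subseteq U_r$ is $2\sqrt{t2^{-m}}$-closed. Corollary~\ref{cor:linear}(a) gives $Q\ge\frac{\tau^2}{12}\sqrt{2^m/t}\ge\tau^22^{n/8}$ for large $n$.
\end{proof}

\subsection{One more copy}

Our last class encodes a polynomial over a finite field. Childs, van Dam, Hung and Shparlinski~\cite{CDHS} showed that about half as many quantum queries as coefficients are needed to interpolate a polynomial, and the sums $z(\omega)$ below are the ones in their analysis. We show that just below this threshold, no statistic is noticeably informative.

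\begin{theorem}\label{thm:copies}
Let $n$ be sufficiently large and $1\le t\le\log n$. There is a concept class on $n$ bits with the following properties under the uniform distribution.
\begin{enumerate}
\item A $(1,t+1)$-learner identifies the target exactly with $O(tn)$ queries of tolerance $2^{-t-3}$.
\item For every $r$, an $(r,t)$-learner of tolerance $\tau$ that $(1/2-2^{-n/5})$-learns the class makes at least $\tau^22^{n/5}$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=2^{\lfloor n/2\rfloor}$. Read the input as a pair $(x,y)\in\F_N^2$, ignoring one bit if $n$ is odd. Define
\[
\phi(x,y)=(y,yx,\dots,yx^{2t})\in\F_N^{2t+1},
\]
viewed as a vector over $\F_2$. The concepts are the functions $\tr(yP(x))$, where $P$ is a polynomial of degree at most $2t$ and $\tr:\F_N\to\F_2$ is the field trace.

\emph{The upper bound.} Let $\mu$ be the distribution of a sum of $t+1$ independent values of $\phi$. The mean of $(-1)^{\tr(yP(x))}$ is $\Pr_x[P(x)=0]$, which is at most $2t/N$ for $P\ne0$. By Cauchy--Schwarz and Parseval's identity,
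\[
\|\mu-\mathrm{uniform}\|_1^2\le N^{2t+1}\Big(\frac{2t}N\Big)^{2t+2}=\frac{(2t)^{2t+2}}N\le\frac14.
\]
So $\mu$ is within total variation distance $1/2$ of each of its translates, and $\sum_z\min\{\mu(z),\mu(z+\sigma)\}\ge1/2$ for every $\sigma$. With $t+1$ copies we have $p\ge2^{-t-1}\mu$ pointwise, because all copies are active with probability $2^{-t-1}$. Hence $\ov_{\{0\}}(\sigma)\ge2^{-t-2}$ for every $\sigma$. The first statement follows from Theorem~\ref{thm:linear}, with $U_1$ the whole space.

\emph{The lower bound.} For $z=(z_0,\dots,z_{2t})$, let $H(z)=(z_{i+j})_{0\le i,j\le t}$ be its Hankel matrix. Then $H(\phi(x,y))=yvv^\top$, where $v=(1,x,\dots,x^t)^\top$. Let $k(\omega)\le t$ be the number of active copies of a $t$-copy configuration, so that $\rank H(z(\omega))\le k(\omega)$. Fix $\sigma\ne0$ and define
\[
E=\{\omega:\ \rank H(\sigma+z(\omega))\le k(\omega)\}.
\]
If $z(\omega)+z(\omega')=\sigma$ and $k(\omega)\ge k(\omega')$, then $\omega\in E$.

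To bound $\Pr[E]$, fix which copies are active. Start from $H(\sigma)$, which has rank at least $1$, and add the $k=k(\omega)$ independent terms $yvv^\top$ one at a time. Let $H$ be the current matrix, which is symmetric.
\begin{itemize}
\item Suppose $H$ is singular, and choose a nonzero $u\in\ker H$. Since $u^\top v$ is a nonzero polynomial in $x$ of degree at most $t$, we have $y\,u^\top v\ne0$ except with probability $(t+1)/N$. In that case, multiplying by $u^\top$ shows that $\ker(H+yvv^\top)=\ker H\cap v^\perp$. This space does not contain $u$, so the rank increases by one.
\item Suppose $H$ is invertible. Then $\det(H+yvv^\top)=(1+y\,v^\top H^{-1}v)\det H$, which vanishes for at most one $y$. So the matrix stays invertible except with probability $1/N$.
\end{itemize}
Except with probability $t(t+1)/N$, the final rank is therefore at least $\min\{k+1,t+1\}=k+1$. So $\Pr[E]\le t(t+1)/N$.

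By Lemma~\ref{lem:overlap}(a), the chain $U_0=\dots=U_r=\{0\}$ is $\beta$-closed for $\beta=2(t+1)/\sqrt N$, whatever $r$ is. Each value of $\phi$ has probability at most $1/N\le2^{-2n/5}$. Corollary~\ref{cor:linear}(b) gives $Q\ge\tau^2\sqrt N/(6(t+1))\ge\tau^22^{n/5}$ for large $n$.
\end{proof}

The two theorems give the following complete comparison, since a learner can always ignore extra rounds and extra copies.

\begin{corollary}
Fix positive integers $r,t,r',t'$, and consider $1/3$-learning under the uniform distribution at cost $\poly(n)$. Every family of classes that has an $(r,t)$-learner also has an $(r',t')$-learner if and only if $r'\ge r$ and $t'\ge t$.
\end{corollary}

\section{Discussion and future work}

Our lower bounds concern learners that see only expectation values. The hard classes are linear, so Gaussian elimination learns them from ordinary labelled examples in time polynomial in $n$ and the length of the secret. The need for interaction thus comes from averaging the measurement outcomes. Whether similar tradeoffs hold for learners that see individual outcomes but have little memory is an interesting question.

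Two ranges of parameters remain open for branching programs. For polynomial width, Lemmas~\ref{lem:bpupper} and~\ref{lem:bplower} place the number of rounds needed for polynomial cost between $(1-o(1))\log n/\log\log n$ and $O(\log n)$. At the other end, our lower bound against $r$ rounds uses width $2r$. We do not know whether programs of constant width can be learned at polynomial cost in a number of rounds that depends only on the width.

Finally, Theorem~\ref{thm:linear} applies only to linear classes. It would be useful to have a parameter that captures $r$-round $\Qsq$ learning of arbitrary concept classes, as the statistical query dimension captures one-round weak learning of classes closed under complement.

\end{document}
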